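# Fairness Metrics That Improve Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider predictors that are trained on a biased target, while the best predictor of the true target satisfies statistical parity (SP). Rychener, Taşkesen and Kuhn proved that a hard SP constraint then improves accuracy if the population is finite, all hypotheses are available and the bias is small. We treat biases of any size, and we cover unfairness penalties as well as constraints. Our first result is an identity for general populations, losses, hypothesis spaces and penalties. It equates the price of fairness observed on the biased target with a weighted integral, over all smaller bias levels, of the net accuracy gained on the true target. We then determine which integral probability metrics (IPMs) help at *every* bias level in least squares regression. If the bias preserves the order within each group and the protected attribute is a feature, these are exactly the IPMs generated by a family of utility functions that is closed under stretching and under cutting out intervals. The true gain is then at least the observed price. Every other IPM can strictly reduce accuracy. Up to scale and a term for the difference of means, the energy distance is the only squared maximum mean discrepancy that passes this test. If the attribute is hidden from the predictor, the energy and Kolmogorov distances fail too, and the Wasserstein distance is, up to scale, the largest IPM that retains the guarantee.

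## 1. Introduction

Training labels are often proxies for the quantity that one wants to predict, and a proxy can be distorted differently in different demographic groups. Health care costs, for instance, understate the needs of some patients more than those of others [15]. A fairness constraint always raises the loss on such a proxy, but it may lower the loss on the true target.

Rychener, Taşkesen and Kuhn [17] made this precise for statistical parity (SP). If the protected attribute is irrelevant for the true target, a hard SP constraint improves accuracy under a sufficiently small bias [17, Theorem 1]. Their proof requires a finite population, an unrestricted hypothesis space and a strongly convex loss. For computation, they replace the constraint with a penalty built from an integral probability metric (IPM), and they derive unbiased gradient estimators for squared maximum mean discrepancies (MMDs). Their accuracy guarantee does not cover these penalties. This leaves two questions. Does fairness still improve accuracy when the bias is large? And does the answer depend on the metric?

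**Contributions.** We first prove that fairness helps on average over the size of the bias (Theorem 1). The average gain is given exactly by the price of fairness on the biased data. The result requires no finiteness, convexity or smoothness, and it applies to any penalty that vanishes at the true predictor. It also extends the small-bias guarantee to neural networks and to penalties (Corollary 1).

At a given bias level, the choice of metric is decisive. We call an IPM *safe* if each unit of squared loss given up on the biased target is guaranteed to buy at least one unit on the true target. We call it *harmful* if penalizing it can strictly increase the true loss. Against arbitrary biases, only the difference of means is safe (Proposition 1). Against order-preserving biases, we classify all IPMs when the predictor can use the attribute (Theorem 2). This singles out the energy distance among the MMDs (Corollary 2), which is the penalty used in the experiments of [17]. When the predictor cannot use the attribute, the Wasserstein distance takes its place (Theorem 3). Table 1 collects the consequences for standard metrics.

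| IPM | Arbitrary bias | Order-preserving bias | Order-preserving bias, attribute is a feature |
|---|---|---|---|
| Difference of means | safe | safe | safe |
| Wasserstein | harmful | safe | safe |
| Kolmogorov, $\mathcal L^p$ with $1<p<\infty$, $\sqrt{\text{energy}}$ | harmful | harmful | safe |
| Total variation; Gaussian, Laplace or Matérn MMD | harmful | harmful | harmful |

*Table 1. Effect of standard unfairness measures on the true loss.*

**Related work.** Blum and Stangl [1] and Sharma and Deshpande [19] give conditions under which fair classification recovers the Bayes classifier in specific models of label bias and under-representation. Maity et al. [12] characterize recovery under subpopulation shift for risk-based criteria. Parity constraints can also raise the true utility in selection and ranking problems [2, 7, 9], while constraints imposed on noisy labels can do harm [21]. These papers analyze given constraints. We know of no earlier result that classifies unfairness metrics by their effect on the true loss.

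The best attribute-aware SP regressor is given by a Wasserstein barycenter [3, 11]. The special case of Theorem 2 that concerns a hard constraint follows quickly from this formula. Relaxed constraints are studied in [4, 8, 22] and attribute-blind regression in [5, 8], with the loss measured on the training target. Quantile functions are a standard tool in this literature, and they are known to make the energy distance to a fixed distribution convex [6].

Our proofs borrow three further ideas. Theorem 1 applies the envelope theorem [13]. Theorem 2 is phrased through Müller's maximal generators [14], read as families of utility functions as in [17]. Lemma 3 adapts the classical principle that nearest points reveal the convexity or star shape of a set [10, 16].

Section 2 presents the identity, and Section 3 classifies the metrics. Section 4 discusses limitations. All proofs are in the appendix.

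**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of square-integrable random variables, and also of functions on $(0,1)$. Independence is denoted by $\perp$, the distribution of $Z$ given $A=a$ by $\mathbb P_{Z|A=a}$, and the Dirac measure at $z$ by $\mathsf e_z$. The cone of nondecreasing square-integrable functions on $(0,1)$ is $\mathcal Q$. Up to null sets, its elements are the quantile functions of the distributions with finite second moment.

## 2. Fairness under Biased Targets

An individual has features $X$, a protected attribute $A\in\{0,1\}$ with $p_a=\mathbb P[A=a]>0$, a true target $Y_0$ and a biased target $Y_1$. Let $\mathcal H$ be any hypothesis space and $L$ a nonnegative lower semicontinuous loss. We assume that the risks $R_i(h)=\mathbb E[L(h(X),Y_i)]$, $i\in\{0,1\}$, are finite on $\mathcal H$. The risk at bias level $\delta\in[0,1]$ is
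$$R_\delta(h)=(1-\delta)R_0(h)+\delta R_1(h).$$
This is the expected loss when each label is biased independently with probability $\delta$. For the squared loss it is also, up to a constant, the risk for the target $(1-\delta)Y_0+\delta Y_1$. These are the two bias models given as examples in [17]. We make no assumption on how $Y_1$ is related to $Y_0$.

Let $\mathcal U:\mathcal H\to[0,\infty]$ be an unfairness penalty. A hard constraint corresponds to a penalty with values in $\{0,\infty\}$. We compare
$$h^\star_\delta\in\arg\min_{h\in\mathcal H}R_\delta(h)\qquad\text{and}\qquad h_\delta\in\arg\min_{h\in\mathcal H}\ R_\delta(h)+\mathcal U(h).\tag{1}$$

**Assumption 1 (Fair and stable truth).**

(a) $R_0$ has a minimizer $h_0^\star$ with $\mathcal U(h_0^\star)=0$.

(b) If $R_0(h^n)\to R_0(h_0^\star)$ along a sequence $h^n\in\mathcal H$, then $\liminf_n R_1(h^n)\ge R_1(h_0^\star)$.

(c) Both problems in (1) are solvable for every $\delta\in(0,1]$.

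For SP, part (a) is the conclusion of [17, Proposition 1]. By Fatou's lemma, part (b) holds whenever minimizing sequences of $R_0$ converge to $h_0^\star$ in probability. If $\mathcal H$ contains the Bayes predictor, this is the case for the squared and cross-entropy losses, and for the 0-1 loss when the Bayes classifier is almost surely unique.

**Definition 1 (Price and gain).** The *price of fairness* and the *net gain* at level $\delta$ are
$$\Pi(\delta)=R_\delta(h_\delta)+\mathcal U(h_\delta)-R_\delta(h^\star_\delta),\qquad \Gamma(\delta)=R_0(h^\star_\delta)-R_0(h_\delta)-\mathcal U(h_\delta).$$

The price is nonnegative and depends only on the distribution used for training. The net gain is a lower bound on the reduction of the true risk, and it equals this reduction for hard constraints.

**Theorem 1 (The price of fairness is accumulated gain).** *Under Assumption 1, and for any choice of minimizers in (1), we have $\Gamma(\delta)=\delta\,\Pi'(\delta)-\Pi(\delta)$ for all but countably many $\delta$, and*
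$$\int_0^\delta\frac{\Gamma(s)}{s^2}\,\mathrm ds=\frac{\Pi(\delta)}{\delta}\ \ge\ 0\qquad\forall\delta\in(0,1].\tag{2}$$
*The integral converges absolutely.*

The weight $s^{-2}$ has a simple meaning in least squares regression over all square-integrable hypotheses. Set $f=\mathbb E[Y_0|X]$ and $\eta=\mathbb E[Y_1|X]$, and assume $\eta\ne f$. The unconstrained predictor has true excess risk $\|h_s^\star-f\|^2=s^2\|\eta-f\|^2$. For a hard constraint, (2) therefore reads
$$\frac1\delta\int_0^\delta\frac{\|h_s-f\|^2}{\|h^\star_s-f\|^2}\,\mathrm ds=1-\frac{\Pi(\delta)}{\|h^\star_\delta-f\|^2}.$$
The average fraction of the excess risk that the constraint removes is thus proportional to its observed price.

The price can only grow when $\mathcal U$ increases. Hence, as long as the true predictor remains fair, raising the penalty weight or protecting further attributes never lowers the integrated gain. This proves an averaged form of the claim in [17, Section 2] that one benefits from enforcing SP for every attribute that is irrelevant for the true target but relevant for the biased one.

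For small biases, the average can often be removed.

**Corollary 1 (Small biases).** *Suppose also that $\mathcal H$ is parametrized by a set $\Theta\subseteq\mathbb R^k$, and that $\Theta$, $R_0$, $R_1$ and $\mathcal U$ are definable in an o-minimal expansion of the real field. Then there is $\delta_0>0$ such that either $\Gamma>0$ on $(0,\delta_0)$, or $\Pi=\Gamma=0$ on $(0,\delta_0)$.*

Functions built from polynomials, exponentials, logarithms and finitely many case distinctions are definable [20]. On a finite population, the corollary thus covers ReLU and sigmoid networks with the squared or cross-entropy loss. The penalty may be a hard SP constraint or a squared Kolmogorov, Wasserstein, $\mathcal L^2$ or Gaussian MMD distance.

For large biases, the average cannot be removed.

**Example 1 (Sharpness).** Let $X=(I,A)$ be uniform on $\{1,2\}\times\{0,1\}$, and write hypotheses as $(h(1,0),h(2,0);h(1,1),h(2,1))$. The SP-fair hypotheses form the two planes $\{(u,v;u,v)\}$ and $\{(u,v;v,u)\}$. Take the squared loss, a hard SP constraint, $Y_0=(1,0;1,0)$ and $Y_1=(1,0;0,1)$. Then $\Pi(\delta)=\min\{\delta,1-\delta\}^2/4$. Theorem 1 gives $\Gamma(\delta)=\delta^2/4$ for $\delta<1/2$ and $\Gamma(\delta)=-(1-\delta^2)/4$ for $1/2<\delta<1$. Gains and losses cancel exactly in (2) at $\delta=1$. Multiplying the weight $s^{-2}$ by any bounded strictly increasing function makes the integral negative. ∎

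In this example, fairness starts to hurt exactly when the bias reverses the order of two members of the same group.

## 3. Safe and Harmful Integral Probability Metrics

We now fix the biased target $Y_1$ and seek guarantees without averaging. The loss is the squared error. A *predictor* is a square-integrable function $h$ of $X$ and of a uniform random seed that is independent of everything else. With $f$ and $\eta$ as above, we have, up to constants,
$$R_0(h)=\|h-f\|^2\qquad\text{and}\qquad R_1(h)=\|h-\eta\|^2.$$

A *generator* is a family $\Psi$ of continuous functions on $\mathbb R$, each of at most linear growth. It induces the IPM
$$\mathcal D_\Psi(\mu_0,\mu_1)=\sup_{\psi\in\Psi}\Big|\int\psi\,\mathrm d\mu_1-\int\psi\,\mathrm d\mu_0\Big|$$
on the distributions with finite second moment, and we assume that $\mathcal D_\Psi$ is finite. The *maximal generator* consists of all such functions that can be added to $\Psi$ without changing $\mathcal D_\Psi$. The unfairness of a predictor is
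$$D(h)=\mathcal D_\Psi(\mathbb P_{h|A=0},\mathbb P_{h|A=1}).$$

This setting includes the following metrics.

- The difference of means $\mathcal M$ is generated by $\psi(z)=z$.
- The 1-Wasserstein distance $\mathcal W$ is generated by the 1-Lipschitz functions.
- The $\mathcal L^p$-distance $d_p$ between distribution functions is generated by the absolutely continuous $\psi$ with $\|\psi'\|_{\mathcal L^q}\le1$, where $1/p+1/q=1$. The Kolmogorov distance is $d_\infty$, and the energy distance is $2d_2^2$.
- The total variation distance is generated by the continuous $\psi$ with $\sup\psi-\inf\psi\le1$.
- An MMD is generated by the unit ball of a reproducing kernel Hilbert space. We allow any continuous kernel with $K(z,z)=O(1+z^2)$.

**Definition 2 (Instances).** An *instance* is a distribution of $(X,A,Y_0,Y_1)$ with square-integrable targets and $f\perp A$. It is *order-preserving* if
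$$\mathbb E[Y_1|X,A]=T_A(f)$$
for some continuous strictly increasing functions $T_0,T_1:\mathbb R\to\mathbb R$. It is *aware* if $A$ is a function of $X$.

The condition $f\perp A$ is implied by the condition $\mathbb P_{Y_0|X}\perp A$ of [17]. An order-preserving bias may be arbitrarily large and nonlinear. If $\mathbb E[Y_0|X,A]=f$, examples include group-dependent shifts and positive rescalings of the target. They also include binary labels that are flipped at group-dependent rates $\alpha_a$ (from 0 to 1) and $\beta_a$ (from 1 to 0) with $\alpha_a+\beta_a<1$.

A predictor $h$ is *efficient* if $R_1(h)\le R_1(h')$ for every predictor $h'$ with $D(h')\le D(h)$. Every minimizer of $R_1$ subject to $D\le\varepsilon$ is efficient. So is every minimizer of $R_1+\rho(D)$ for a nondecreasing function $\rho$. This includes the solutions of the problem addressed numerically in [17],
$$\min_h\ R_1(h)+\lambda D(h)^2,\qquad\lambda>0,\tag{3}$$
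which is always solvable (Lemma 2).

**Definition 3 (Safe and harmful IPMs).** An IPM is *safe* for a class of instances if, in each of them, every efficient predictor satisfies
$$R_0(\eta)-R_0(h)\ \ge\ R_1(h)-R_1(\eta).\tag{4}$$
It is *harmful* for the class if there are an instance in the class and a $\lambda>0$ such that every minimizer $h$ of (3) satisfies $R_0(h)>R_0(\eta)$.

The right-hand side of (4) is the accuracy that appears to be lost on the biased data. It is positive unless $h=\eta$. For a safe IPM, the observed accuracy-fairness trade-off curve therefore gives a lower bound on the true improvement at each of its points.

### 3.1. Arbitrary Biases

If the bias is unrestricted, no IPM that detects all violations of SP is safe.

**Proposition 1 (Only means are always safe).** *The IPMs $c\mathcal M$ with $c\ge0$ are safe for the class of all instances. Every other IPM is harmful for this class.*

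### 3.2. Attribute-Aware Predictors

For order-preserving biases, safety is decided by two operations on utility functions.

**Definition 4 (Stretching and excision).** A *stretching* of $\psi$ is a function $z\mapsto\psi(cz+b)$ with $0<c\le1$ and $b\in\mathbb R$. An *excision* of $\psi$ is a function
$$\psi^{x,\ell}(z)=\begin{cases}\psi(z)&\text{if }z\le x,\\ \psi(z+\ell)-\psi(x+\ell)+\psi(x)&\text{if }z\ge x,\end{cases}$$
with $x\in\mathbb R$ and $\ell\ge0$.

An excision removes the part of the graph above $(x,x+\ell)$ and joins the two remaining pieces.

**Theorem 2 (Classification of safe IPMs).** *For the class of aware order-preserving instances, the following are equivalent.*

1. *$\mathcal D_\Psi$ is safe.*
2. *$\mathcal D_\Psi$ is not harmful.*
3. *Some generator of $\mathcal D_\Psi$ is closed under stretching and excision.*
4. *The maximal generator of $\mathcal D_\Psi$ is closed under stretching and excision.*

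The criterion is easy to check. Neither operation increases $\|\psi'\|_{\mathcal L^q}$. Hence all $\mathcal L^p$-distances are safe, from the Wasserstein to the Kolmogorov distance. The IPM generated by the risk-averse utilities, that is, the nondecreasing concave 1-Lipschitz functions, is safe as well. The total variation distance is harmful, because excising a decreasing arc from $\frac12\sin z$ doubles its oscillation. For kernel methods the criterion leaves almost no freedom.

**Corollary 2 (Uniqueness of the energy distance).** *An MMD is safe for the aware order-preserving instances if and only if*
$$d_{\rm MMD}^2=\alpha\,d_2^2+\beta\,\mathcal M^2\qquad\text{for some }\alpha,\beta\ge0.$$
*Every other MMD is harmful. In particular, every nonzero MMD with a bounded kernel is harmful.*

The guarantee degrades continuously when the bias does not preserve order. Consider any aware instance in which $\eta$ has no atoms within either group. Let $V$ be the percentile of $\eta$ within group $A$, and define
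$$m_a(v)=\mathbb E[Y_0|V=v,A=a],\qquad \kappa=\inf_{M\in\mathcal Q}\|m_A(V)-M(V)\|.$$
Thus $\kappa=0$ means that the expected true target is the same nondecreasing function of the percentile in both groups.

**Proposition 2 (Biases that change the order).** *In this setting the following hold.*

(a) *If the IPM satisfies the conditions of Theorem 2, then every efficient predictor $h$ with observed price $\pi=R_1(h)-R_1(\eta)$ satisfies*
$$R_0(\eta)-R_0(h)\ge\pi-2\kappa\sqrt\pi.$$

(b) *A hard SP constraint leaves the true risk no larger, for every biased target that induces the percentiles $V$, if and only if $m_0=m_1$ almost everywhere.*

A safe metric therefore improves accuracy whenever its observed price exceeds $4\kappa^2$.

### 3.3. Attribute-Blind Predictors

We now allow the features to reveal the attribute only partially. The predictor can then no longer adjust the two groups separately, and far fewer metrics remain safe.

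**Theorem 3 (The Wasserstein distance is the largest safe IPM).** *For the class of all order-preserving instances, the following hold.*

(a) *The Wasserstein distance $\mathcal W$ is safe.*

(b) *If $\mathcal D_\Psi$ is not harmful, then there is a single constant $c\ge0$ with*
$$c\,\mathcal M\le\mathcal D_\Psi\le c\,\mathcal W.$$

Part (a) includes hard SP constraints, which correspond to $D(h)=0$. Hard constraints thus satisfy (4) under order-preserving biases of any size, whether or not the attribute is a feature.

By part (b), an IPM that is not harmful agrees with $c\mathcal W$ on all stochastically ordered pairs of distributions. In particular, $\mathcal D_\Psi(\mathsf e_0,\mathsf e_r)=cr$ for $r>0$. This excludes $d_p$ for every $p>1$. By Corollary 2, it also excludes every MMD other than $c\mathcal M$.

## 4. Concluding Remarks

When the best predictor of the true target is fair, the price of fairness measured on biased labels is an accumulated gain in accuracy. Whether the gain is realized at a given bias level depends on how unfairness is measured. With access to the attribute, the energy distance is essentially the only MMD penalty that has both the unbiased gradient estimators of [17] and the guarantee (4). Without access to the attribute, no MMD that detects all violations of SP has this guarantee, whereas the Wasserstein distance does.

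Our results concern global minimizers of population risks, and those of Section 3 use unrestricted predictors. They do not address estimation or optimization error. Fairness of the true predictor is a modeling assumption that cannot be verified from biased labels alone. Unlike Proposition 1 and Theorem 2, Theorem 3 is not a complete classification, because we do not determine which IPMs strictly between $c\mathcal M$ and $c\mathcal W$ are safe.

# Appendix

Appendix A contains auxiliary results, Appendix B proves the statements of the main text, and Appendix C treats the cross-entropy loss.

## A. Auxiliary Results

Expanding squares gives
$$\big[R_0(\eta)-R_0(h)\big]-\big[R_1(h)-R_1(\eta)\big]=2\langle h-\eta,f-h\rangle.\tag{A.1}$$
Define the centered propensity $S=\mathbb P[A=1|X]-p_1\in[-p_1,p_0]$. For every predictor $h$,
$$\mathbb E[\psi(h)|A=1]-\mathbb E[\psi(h)|A=0]=\frac{\mathbb E[S\psi(h)]}{p_0p_1}.\tag{A.2}$$
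For each $\psi\in\Psi$, this expression is continuous in $h$ with respect to $\|\cdot\|$. Hence $D$ is lower semicontinuous.

**Lemma 1 (Feasible directions).** *Let $h$ be efficient, and let $g$ be a predictor with $D((1-t)h+tg)\le D(h)$ for all $t\in(0,1)$. Then $\langle h-\eta,g-h\rangle\ge0$. If $g=f$, then (4) holds.*

*Proof.* Efficiency gives $\|h-\eta+t(g-h)\|^2\ge\|h-\eta\|^2$. Differentiate at $t=0$ and use (A.1). ∎

For a fixed distribution of $(X,A)$, define
$$\Phi_\lambda(\eta)=\inf_h\ \|h-\eta\|^2+\lambda D(h)^2.$$

**Lemma 2 (The penalized value).** *The infimum is attained, $\Phi_\lambda$ is continuous, and $\Phi_\lambda(\eta)/\lambda\to D(\eta)^2$ as $\lambda\downarrow0$.*

*Proof.* A minimizing sequence $h^n$ is bounded in norm. Along a subsequence, the distributions of $(\eta,S,h^n)$ therefore converge weakly. The limit has the same $(\eta,S)$-marginal, so it is the distribution of $(\eta,S,h)$ for some function $h$ of $(\eta,S)$ and the seed. The portmanteau theorem gives $\|h-\eta\|\le\liminf\|h^n-\eta\|$. Uniform integrability gives $\mathbb E[S\psi(h^n)]\to\mathbb E[S\psi(h)]$ for every $\psi\in\Psi$, and so $D(h)\le\liminf D(h^n)$. Thus $h$ is a minimizer.

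The function $\Phi_\lambda^{1/2}$ is an infimum of 1-Lipschitz functions of $\eta$ and hence continuous. Finally, $\Phi_\lambda(\eta)\le\lambda D(\eta)^2$. The minimizers thus converge to $\eta$ as $\lambda\downarrow0$, and the last claim follows from the lower semicontinuity of $D$. ∎

**Lemma 3 (Less bias means less unfairness).** *Suppose that $\mathcal D_\Psi$ is not harmful for a class of instances. Suppose that $(X,A,Y_0,(1-t)Y_1+tY_0)$ belongs to this class for every $t\in(0,1)$, and set $\eta_t=(1-t)\eta+tf$. Then*
$$\Phi_\lambda(\eta_t)\le\Phi_\lambda(\eta)\quad\text{and}\quad D(\eta_t)\le D(\eta)\qquad\forall t\in[0,1],\ \lambda>0.$$

*Proof.* Fix $t\in(0,1)$. By assumption, some minimizer $h$ in the definition of $\Phi_\lambda(\eta_t)$ satisfies
$$0\ge\|h-f\|^2-\|\eta_t-f\|^2=\|h-\eta_t\|^2+2(1-t)\langle\eta_t-h,f-\eta\rangle.$$
The last inner product is therefore nonpositive. Using $h$ as a candidate at $\eta_{t+s}$, for $s>0$, gives
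$$\Phi_\lambda(\eta_{t+s})\le\Phi_\lambda(\eta_t)+s^2\|f-\eta\|^2.$$
The continuous function $t\mapsto\Phi_\lambda(\eta_t)$ thus has a nonpositive upper right derivative throughout $(0,1)$. It is consequently nonincreasing on $[0,1]$. Dividing by $\lambda$ and letting $\lambda\downarrow0$ proves the second inequality. ∎

Note that the instance at $t=0$ need not belong to the class.

For $Q_0,Q_1\in\mathcal Q$, let $\mathcal D[Q_0,Q_1]$ denote the distance $\mathcal D_\Psi$ between the distributions with these quantile functions. It is lower semicontinuous on $\mathcal Q\times\mathcal Q$. The central property is
$$\mathcal D[cQ_0+M,\ cQ_1+M]\le\mathcal D[Q_0,Q_1]\qquad\forall Q_0,Q_1,M\in\mathcal Q,\ \forall c\in(0,1].\tag{A.3}$$

**Lemma 4 (Common quantile shifts).** *If some generator is closed under stretching and excision, then (A.3) holds. If (A.3) holds, then the maximal generator is closed under stretching and excision.*

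*Proof.* Let $\mu_a$ and $F_a$ be the distribution and distribution function associated with $Q_a$.

*Step 1: a single jump.* Let $M(u)=\ell\,\mathbb 1_{u>u_0}$ with $\ell\ge0$ and $u_0\in(0,1)$. For $v\in[0,1]$, set
$$F_v=(1-v)F_0+vF_1\qquad\text{and}\qquad x(v)=\inf\{z:F_v(z)>u_0\}.$$
The point $x(v)$ lies between $x(0)$ and $x(1)$. We claim that every continuous $\psi$ of at most linear growth satisfies
$$\int_0^1\big[\psi(Q_1+M)-\psi(Q_0+M)\big]\,\mathrm du=\int_0^1\int\psi^{x(v),\ell}\,\mathrm d(\mu_1-\mu_0)\,\mathrm dv.\tag{A.4}$$
Both sides are continuous under locally uniform convergence of $\psi$ with a common linear bound. We may thus assume that $\psi$ is smooth with compact support. For almost every $u$, we have $Q_a(u)\le z$ if and only if $u\le F_a(z)$. The left-hand side of (A.4) therefore equals
$$\begin{aligned}
\int_0^1\!\!\int_{\mathbb R}\big(\mathbb 1_{Q_0(u)\le z}-\mathbb 1_{Q_1(u)\le z}\big)\psi'(z+M(u))\,\mathrm dz\,\mathrm du
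&=\int_{\mathbb R}\int_{F_1(z)}^{F_0(z)}\psi'(z+M(u))\,\mathrm du\,\mathrm dz\\
&=\int_0^1\!\!\int_{\mathbb R}(F_0-F_1)(z)\,\psi'\big(z+M(F_v(z))\big)\,\mathrm dz\,\mathrm dv.
\end{aligned}$$
The last step substitutes $u=F_v(z)$. For $z\neq x(v)$, the factor $\psi'(z+M(F_v(z)))$ is the derivative of $\psi^{x(v),\ell}$ at $z$. Integration by parts now proves (A.4).

*Step 2: the first claim.* Let $\Psi$ be closed under both operations. By (A.4), adding a common upward jump to $Q_0$ and $Q_1$ does not increase $\mathcal D[Q_0,Q_1]$. By closure under stretching, neither does multiplying both by $c\in(0,1]$ or adding a common constant. Iterating these facts proves (A.3) for nondecreasing step functions $M$. Such functions are dense in $\mathcal Q$, so lower semicontinuity gives (A.3) in general.

*Step 3: the second claim.* Assume (A.3), and let $\psi$ belong to the maximal generator. Taking $M$ constant shows that all stretchings of $\psi$ belong to it too.

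For excision, fix $x$, $\ell$, $\mu_0$ and $\mu_1$. Let $\tilde Q_a$ be the quantile function of $\frac12(\mu_a+\mathsf e_x)$. Then $\tilde Q_a\le x$ on $(0,\frac12)$ and $\tilde Q_a\ge x$ on $(\frac12,1)$. With $M(u)=\ell\,\mathbb 1_{u>1/2}$, it follows that
$$\psi(\tilde Q_a+M)=\psi^{x,\ell}(\tilde Q_a)+\big(\psi(x+\ell)-\psi(x)\big)\mathbb 1_{u>1/2}$$
almost everywhere. The last term does not depend on $a$. Hence
$$\frac12\Big|\int\psi^{x,\ell}\,\mathrm d(\mu_1-\mu_0)\Big|\le\mathcal D[\tilde Q_0+M,\tilde Q_1+M]\le\mathcal D[\tilde Q_0,\tilde Q_1]=\frac12\mathcal D_\Psi(\mu_0,\mu_1).$$
Thus $\psi^{x,\ell}$ belongs to the maximal generator. ∎

**Lemma 5 (Efficient predictors preserve order).** *In an aware instance, let $h$ be efficient. Let $Q^\eta_a$ and $Q^h_a$ be the quantile functions of $\eta$ and $h$ given $A=a$. Given $A=a$, the pair $(\eta,h)$ is distributed as $(Q^\eta_a(V),Q^h_a(V))$ with $V$ uniform on $(0,1)$.*

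*Proof.* Let $V$ be the percentile of $\eta$ within group $A$, with ties broken by the seed. Since $A$ is a function of $X$, the variable $h'=Q^h_A(V)$ is a predictor, and $D(h')=D(h)$. Among all couplings of two distributions on $\mathbb R$ with finite second moments, the monotone coupling is the unique minimizer of the expected squared difference [18, Theorem 2.9]. If the claim failed in either group, we would thus have $\|h'-\eta\|<\|h-\eta\|$. This contradicts efficiency. ∎

## B. Proofs

**Proof of Theorem 1.** Let $\Phi^\star(\delta)$ and $\Phi(\delta)$ be the optimal values of the two problems in (1), so that $\Pi=\Phi-\Phi^\star$. Both are finite infima of affine functions on $[0,1]$. They are therefore concave and continuous, and hence absolutely continuous.

The affine function $s\mapsto R_s(h_\delta)+\mathcal U(h_\delta)$ lies above $\Phi$ and touches it at $\delta$. If $\Phi$ is differentiable at $\delta\in(0,1)$, this function is its tangent there. Evaluating the tangent at $s=0$, and arguing in the same way for $\Phi^\star$, gives
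$$\Phi(\delta)-\delta\Phi'(\delta)=R_0(h_\delta)+\mathcal U(h_\delta),\qquad \Phi^\star(\delta)-\delta(\Phi^\star)'(\delta)=R_0(h^\star_\delta).\tag{B.1}$$
Subtracting yields $\Gamma=\delta\Pi'-\Pi$ wherever both values are differentiable. By concavity, this excludes only countably many points.

Set $r=R_0(h_0^\star)$ and define
$$w(\delta)=\frac{\Phi(\delta)-r}{\delta},\qquad w^\star(\delta)=\frac{\Phi^\star(\delta)-r}{\delta}.$$
By (B.1), both functions have nonpositive derivatives almost everywhere, and $(w-w^\star)'(\delta)=\Gamma(\delta)/\delta^2$. Using $R_0(h_\delta^\star)\ge r$ on the left and Assumption 1(a) on the right, we obtain
$$R_1(h^\star_\delta)-r\le w^\star(\delta)\le w(\delta)\le R_1(h_0^\star)-r.$$
Optimality of $h^\star_\delta$ and nonnegativity of $R_1$ imply $(1-\delta)(R_0(h^\star_\delta)-r)\le\delta R_1(h_0^\star)$. Thus $R_0(h_\delta^\star)\to r$ as $\delta\downarrow0$. By Assumption 1(b), $w$ and $w^\star$ then converge to the same finite limit $R_1(h_0^\star)-r$. As they are monotone, their derivatives are integrable on $(0,1]$. Integrating from $0$ to $\delta$ proves (2), because $w(\delta)-w^\star(\delta)=\Pi(\delta)/\delta$. ∎

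**Proof of Corollary 1.** Infima of definable families are definable, so $\Phi$ and $\Phi^\star$ are definable. A definable function of one variable is continuously differentiable outside a finite set, and its derivative has a constant sign on each of finitely many intervals [20]. Hence there is $\delta_0>0$ such that $\Phi$ and $\Phi^\star$ are differentiable on $(0,\delta_0)$ and $\Gamma=\delta^2(\Pi/\delta)'$ is everywhere positive, everywhere zero or everywhere negative there. By (2), the last case is impossible, and the second case implies $\Pi=0$. ∎

**Proof of Proposition 1.** If $\mathcal D_\Psi=c\mathcal M$, then $f\perp A$ gives $D((1-t)h+tf)=(1-t)D(h)$. Lemma 1 shows that the IPM is safe.

Suppose now that $\mathcal D_\Psi$ is not harmful, and use the population of Example 1. For $z,s\in\mathbb R$, set
$$\eta=(z+s,\,z;\ z+s,\,z)\qquad\text{and}\qquad g=(0,\,-s;\ -s,\,0).$$
Both are independent of $A$. Lemma 3 with $Y_1=\eta$ and $Y_0=g/t$ gives $D((1-t)\eta+g)\le D(\eta)=0$ for every $t\in(0,1)$. By lower semicontinuity, $D(\eta+g)=0$. Since $\eta+g=(z+s,z-s;z,z)$, every $\psi\in\Psi$ satisfies
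$$\psi(z+s)+\psi(z-s)=2\psi(z).$$
Continuous solutions of this equation are affine. Thus $\mathcal D_\Psi$ is a multiple of $\mathcal M$. ∎

**Proof of Theorem 2.** The implication 4 ⇒ 3 is trivial. The implication 1 ⇒ 2 holds because minimizers of (3) exist and are efficient.

*3 ⇒ 1.* Let $h$ be efficient in an aware order-preserving instance. Let $M$ be the quantile function of $f$, which is the same in both groups. In group $a$, we have $f=T_a^{-1}(\eta)$ with $T_a^{-1}$ increasing. By Lemma 5, the pair $(f,h)$ is then distributed as $(M(V),Q_a^h(V))$ given $A=a$. The predictor $(1-t)h+tf$ thus has conditional quantile functions $(1-t)Q^h_a+tM$. Lemma 4 yields $D((1-t)h+tf)\le D(h)$, and Lemma 1 yields (4).

*2 ⇒ 4.* Let $X=(V,A)$, where $V$ is uniform and independent of $A$. Fix $Q_0,Q_1,M\in\mathcal Q$, $c\in(0,1)$ and $\varepsilon>0$, and set
$$Y_1=\eta=Q_A(V),\qquad Y_0=f=\frac{M(V)+\varepsilon Q_0(V)+\varepsilon Q_1(V)}{1-c}.$$
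Then $f\perp A$. As functions of $V$, the increments of $Q_a$ lie between zero and $(1-c)/\varepsilon$ times those of $f$. Hence $Q_a(V)=G_a(f)$ for some nondecreasing Lipschitz function $G_a:\mathbb R\to\mathbb R$. For every $t\in(0,1)$, the target $(1-t)Y_1+tY_0$ is therefore order-preserving, with $T_a(z)=(1-t)G_a(z)+tz$. Lemma 3 with $t=1-c$ gives
$$\mathcal D\big[cQ_0+M+\varepsilon(Q_0+Q_1),\ cQ_1+M+\varepsilon(Q_0+Q_1)\big]\le\mathcal D[Q_0,Q_1].$$
Letting $\varepsilon\downarrow0$ proves (A.3) for $c<1$, and letting $c\uparrow1$ proves it for $c=1$. Both limits use lower semicontinuity. Lemma 4 completes the proof. ∎

The proof shows that the four conditions are also equivalent to (A.3).

**Proof of Corollary 2.** Both $d_2$ and $\mathcal M$ satisfy (A.3). Hence so does $(\alpha d_2^2+\beta\mathcal M^2)^{1/2}$, which is therefore safe.

Conversely, consider an MMD that is not harmful. By Theorem 2, it has a generator $\Psi$ that is closed under stretching and excision. In particular, the MMD is translation invariant. Thus
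$$K(z,z)+K(z',z')-2K(z,z')=\gamma(|z-z'|)$$
for a continuous function $\gamma\ge0$ with $\gamma(0)=0$. On signed measures of total mass zero, the MMD is induced by the semi-inner product
$$\langle\mu,\nu\rangle_K=\iint K\,\mathrm d\mu\,\mathrm d\nu=-\frac12\iint\gamma(|z-z'|)\,\mu(\mathrm dz)\,\nu(\mathrm dz').\tag{B.2}$$

For $s\ge r>0$, set $\mu=\mathsf e_r-\mathsf e_0$ and $\nu_s=\mathsf e_{s+r}-\mathsf e_s$. Every $\psi\in\Psi$ satisfies
$$\int\psi\,\mathrm d(\nu_s\pm\mu)=\int\psi^{r,s-r}\,\mathrm d(\nu_r\pm\mu).$$
Hence $\|\nu_s\pm\mu\|_K\le\|\nu_r\pm\mu\|_K$ for both signs. Since $\|\nu_s\|_K=\|\nu_r\|_K$, this forces $\langle\mu,\nu_s\rangle_K=\langle\mu,\nu_r\rangle_K$. By (B.2), the second difference
$$\gamma(s+r)-2\gamma(s)+\gamma(s-r)=2\langle\mu,\nu_s\rangle_K$$
therefore does not depend on $s\ge r$.

Taking $r=1/n$, we see that $\gamma$ agrees with a polynomial of degree at most two on $\{0,1/n,2/n,\dots\}$. These polynomials agree on the integers, so they all coincide. By continuity, $\gamma(r)=\alpha r+\beta r^2$ for all $r\geq 0$. Nonnegativity of $\gamma$ forces $\alpha,\beta\ge0$. In (B.2), the choice $\gamma(r)=r$ gives half the energy distance, which is $d_2^2$, and the choice $\gamma(r)=r^2$ gives $\mathcal M^2$. This proves the formula. If $K$ is bounded, then $\gamma$ is bounded and $\alpha=\beta=0$. ∎

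**Proof of Proposition 2.** As $\eta$ has no atoms within either group, Lemma 5 shows that every efficient predictor has the form $h=Q^h_A(V)$.

(a) Lemmas 4 and 1 give $\langle h-\eta,M(V)-h\rangle\ge0$ for every $M\in\mathcal Q$. Since $h-\eta$ is a function of $(V,A)$,
$$\langle h-\eta,f-h\rangle=\langle h-\eta,m_A(V)-h\rangle\ge\langle h-\eta,m_A(V)-M(V)\rangle.$$
We have $\|h-\eta\|^2=\pi$. The claim now follows from the Cauchy-Schwarz inequality and (A.1).

(b) The optimal SP predictor is $Q(V)$, where $Q\in\mathcal Q$ minimizes $\sum_ap_a\|Q-Q^\eta_a\|^2$. This gives the barycenter $Q=p_0Q^\eta_0+p_1Q^\eta_1$ of [3, 11]. With $\Delta=Q^\eta_1-Q^\eta_0$, expanding squares yields
$$R_0(\eta)-R_0(Q(V))=p_0p_1\big(\|\Delta\|^2-2\langle\Delta,m_1-m_0\rangle\big).$$
This is nonnegative if $m_0=m_1$. Conversely, $Q^\eta_0$ and $Q^\eta_1$ can be arbitrary strictly increasing elements of $\mathcal Q$. Their differences form a dense linear subspace of the square-integrable functions. If $m_0\ne m_1$, some such $\Delta$ satisfies $\langle\Delta,m_1-m_0\rangle>0$. A small positive multiple of it makes the expression negative. ∎

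**Proof of Theorem 3(a).** We compute all efficient predictors explicitly.

*Step 1: normal form.* Set $\bar T=p_0T_0+p_1T_1$ and $Z=\bar T(f)$. Define $\beta$ on the interval $\bar T(\mathbb R)$ by $\beta\circ\bar T=T_1-T_0$. The functions
$$z-p_1\beta(z)=T_0(\bar T^{-1}(z))\qquad\text{and}\qquad z+p_0\beta(z)=T_1(\bar T^{-1}(z))$$
are strictly increasing, so $\beta$ is Lipschitz. Extend $\beta$ continuously to $\mathbb R$, keeping it constant beyond any finite endpoint of the interval. Then $z\mapsto z+s\beta(z)$ is strictly increasing on $\mathbb R$ for every $s\in[-p_1,p_0]$. Since $f\perp A$, the variable $Z$ is square-integrable, and
$$\eta=Z+S\beta(Z),\qquad\mathbb E[S|f]=0.$$

*Step 2: candidates.* For $k\in[0,\infty]$, define
$$\gamma=\max\{-k,\min\{\beta,k\}\},\qquad b=\beta-\gamma,\qquad h^{(k)}=Z+S\,b(Z).$$
Each increment of $\gamma$ or $b$ lies between zero and the corresponding increment of $\beta$. Hence $z+s\gamma(z)$ and $z+sb(z)$ are strictly increasing for all $s\in[-p_1,p_0]$.

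On each component of the open set $\{b\ne0\}$, the function $\gamma$ is constant and equals $k\operatorname{sign}b$. The map $z\mapsto z+sb(z)$ fixes the finite endpoints of such a component and therefore maps it into itself. It follows that $\gamma$ is constant between $Z$ and $h^{(k)}$. If $\varphi$ is an antiderivative of $\gamma$, then
$$\gamma(h^{(k)})=\gamma(Z),\qquad\varphi(h^{(k)})=\varphi(Z)+S\,\gamma(Z)\,b(Z).\tag{B.3}$$

For every 1-Lipschitz $\psi$, we have
$$\big|\mathbb E[S\psi(h^{(k)})]\big|=\big|\mathbb E[S(\psi(h^{(k)})-\psi(Z))]\big|\le\mathbb E[S^2|b(Z)|].$$
By (A.2), this gives $D(h^{(k)})\le e(k)$, where $e(k)=\mathbb E[S^2|b(Z)|]/(p_0p_1)$. By dominated convergence, $e$ is continuous on $[0,\infty]$, with $e(\infty)=0$.

*Step 3: every efficient predictor is a candidate.* Let $h$ be efficient. If $D(h)\ge e(0)$, then $h=h^{(0)}=\eta$. Otherwise, choose $k\in(0,\infty]$ with $e(k)=D(h)$. Efficiency gives $\|h-\eta\|\le\|h^{(k)}-\eta\|$. We also have
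$$\mathbb E[S\varphi(h)]\le\mathbb E[S\varphi(h^{(k)})].$$
Indeed, if $k<\infty$, then $\varphi$ is $k$-Lipschitz. The left-hand side is thus at most $kp_0p_1e(k)$, which equals the right-hand side by (B.3). If $k=\infty$, then both $h$ and $h^{(\infty)}=Z$ are independent of $A$, and both sides vanish. The expectations exist because $\varphi$ grows at most quadratically.

Now consider the random function $J(y)=\frac12(y-\eta)^2+S\varphi(y)$. The two inequalities just proved give $\mathbb E[J(h)]\le\mathbb E[J(h^{(k)})]$. The derivative $J'(y)=y+S\gamma(y)-\eta$ is strictly increasing, and it vanishes at $y=h^{(k)}$ by (B.3). Hence $h^{(k)}$ is the unique pointwise minimizer of $J$, and $h=h^{(k)}$ almost surely.

*Step 4: safety.* We have $\eta-h^{(k)}=S\gamma(Z)$. Therefore
$$\langle h^{(k)}-\eta,f-h^{(k)}\rangle=\mathbb E[S\gamma(Z)(Z-f)]+\mathbb E[S^2\gamma(Z)b(Z)].$$
The first term vanishes because $\mathbb E[S|f]=0$. The second is nonnegative because $\gamma b\ge0$. By (A.1), inequality (4) holds. ∎

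**Proof of Theorem 3(b).** The class contains all aware order-preserving instances, so (A.3) holds. In particular, $\mathcal D_\Psi$ is translation invariant, and $n(r)=\mathcal D_\Psi(\mathsf e_0,\mathsf e_r)$ is nondecreasing on $[0,\infty)$. By the triangle inequality, $n$ is subadditive.

*Step 1: $n(2r)=2n(r)$.* Fix $r>0$ and $\alpha\in(0,\frac12)$. Let $X$ take four values, let $\mathbb P[A=1|X]=\frac12+S$, and define $S$, $g$ and $h^\circ$ by the following table.

| $X$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Probability | $\frac\alpha2$ | $\frac{1-\alpha}2$ | $\frac\alpha2$ | $\frac{1-\alpha}2$ |
| $S$ | $\frac12$ | $-\frac{\alpha}{2(1-\alpha)}$ | $-\frac12$ | $\frac{\alpha}{2(1-\alpha)}$ |
| $g$ | $0$ | $0$ | $r$ | $r$ |
| $h^\circ$ | $r$ | $0$ | $-r$ | $0$ |

Then $p_0=p_1=\frac12$ and $g\perp A$. Writing $\psi_x=\mathbb E[\psi(h)|X=x]$, formula (A.2) gives
$$D(h)=\alpha\sup_{\psi\in\Psi}|\psi_1-\psi_2-\psi_3+\psi_4|.\tag{B.4}$$

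Let $Y_1=(2A-1)r$, so that $\eta=2rS$. Let $Y_0=g/\tau$ with $\tau\in(0,1)$. For every $t\in(0,1)$, the target $(1-t)Y_1+tY_0$ is order-preserving, with $T_a(z)=(1-t)(2a-1)r+tz$. Lemma 3 gives $\Phi_\lambda((1-\tau)\eta+g)\le\Phi_\lambda(\eta)$. Letting $\tau\downarrow0$, we obtain $\Phi_\lambda(\eta+g)\le\Phi_\lambda(\eta)$.

The predictor $h^\circ$ satisfies $\|h^\circ-\eta\|^2\le2r^2\alpha^2$ and $D(h^\circ)=\alpha\,n(2r)$. Choose $\lambda=\alpha^{-1/2}$, and let $h^\alpha$ attain $\Phi_\lambda(\eta+g)$. Then
$$\|h^\alpha-\eta-g\|^2+\alpha^{-1/2}D(h^\alpha)^2\le2r^2\alpha^2+\alpha^{3/2}n(2r)^2.\tag{B.5}$$
Each value of $X$ has probability at least $\alpha/2$. Given any value of $X$, the mean squared difference between $h^\alpha$ and $\eta+g$ is thus $O(\alpha^{1/2})$. As $\alpha\downarrow0$, the values of $\eta+g$ tend to $(r,0,0,r)$. Hence (B.4) implies
$$\liminf_{\alpha\downarrow0}\frac{D(h^\alpha)}{\alpha}\ge\sup_{\psi\in\Psi}|2\psi(r)-2\psi(0)|=2n(r).$$
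On the other hand, (B.5) implies $\limsup_{\alpha\downarrow0}D(h^\alpha)/\alpha\le n(2r)$. Thus $2n(r)\le n(2r)$, and subadditivity gives equality.

*Step 2: the upper bound.* The function $n$ is subadditive and locally bounded. By Fekete's lemma, $n(R)/R$ converges to a finite $c\ge0$ as $R\to\infty$. By Step 1, $n(r)/r=n(2^jr)/(2^jr)$ for every $j$. Hence $n(r)=cr$. Every $\psi\in\Psi$ is therefore $c$-Lipschitz, and $\mathcal D_\Psi\le c\mathcal W$.

*Step 3: the lower bound.* For $R>0$, choose $\psi\in\Psi\cup(-\Psi)$ with $\psi(R)-\psi(0)\ge cR-1$, and set
$$\chi_R(z)=\frac1R\int_0^R\big(\psi(z+s)-\psi(s)\big)\,\mathrm ds.$$
Translation invariance gives $|\int\chi_R\,\mathrm d(\mu_1-\mu_0)|\le\mathcal D_\Psi(\mu_0,\mu_1)$. The function $\chi_R$ is $c$-Lipschitz and vanishes at zero. Its derivative satisfies
$$c-\frac{1+2c|z|}{R}\le\chi_R'(z)=\frac{\psi(z+R)-\psi(z)}R\le c.$$
Thus $\chi_R(z)\to cz$ as $R\to\infty$. Dominated convergence yields $c\mathcal M\le\mathcal D_\Psi$. ∎

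## C. The Cross-Entropy Loss

The metrics of Theorem 2 also improve accuracy in probabilistic classification.

**Proposition 3 (Cross-entropy).** *Consider an aware order-preserving instance with binary targets and $0<f,\eta<1$. Restrict predictors to values in $(0,1)$, define the risks through $L(z,y)=-y\log z-(1-y)\log(1-z)$, and assume $R_1(f)<\infty$. If the IPM satisfies the conditions of Theorem 2, then every efficient predictor $h$ satisfies $R_0(h)\le R_0(\eta)$.*

*Proof.* Efficiency gives $R_1(h)\le R_1(f)<\infty$. The risk $R_1(h)$ is the sum of $\mathbb E[\eta\cdot(-\log h)]$ and $\mathbb E[(1-\eta)\cdot(-\log(1-h))]$. For nonnegative random variables,
$$\mathbb E[ZZ']=\int_0^\infty\!\!\int_0^\infty\mathbb P[Z>s,\,Z'>s']\,\mathrm ds\,\mathrm ds'.$$
By this formula and the Fréchet bounds, each of the two terms is uniquely minimized within a group, for given marginals, by the monotone coupling of $\eta$ and $h$. Lemma 5 thus remains valid. As in the proof of Theorem 2, we obtain $D((1-t)h+tf)\le D(h)$, and hence $R_1((1-t)h+tf)\ge R_1(h)$.

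By convexity, the difference quotients $[L((1-t)h+tf,\eta)-L(h,\eta)]/t$ decrease, as $t\downarrow0$, to
$$C=\frac{(h-\eta)(f-h)}{h(1-h)}.$$
They have nonnegative expectations and are bounded above by the integrable variable $L(f,\eta)-L(h,\eta)$. By monotone convergence, $C$ is integrable and $\mathbb E[C]\ge0$. Convexity of $L(\cdot,f)$ gives
$$L(\eta,f)\ge L(h,f)+\frac{(h-f)(\eta-h)}{h(1-h)}=L(h,f)+C.$$
Taking expectations proves the claim. ∎
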